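# Low-Rank Thinning Without Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A thinning algorithm replaces a dataset with a small representative subset. The low-rank thinning theorem of Carrell, Gong, Shetty, Dwivedi, and Mackey (2025) controls the error of every sub-Gaussian thinning algorithm, but its proof relies on covering numbers, a chaining theorem, and an entropy integral. We give a short, self-contained proof that uses none of these and improves the constants. The main step is an induction on the number of query points: after recentering and rescaling, a cluster of nearby queries is a smaller instance of the same problem. We also show that the Lipschitz hypothesis printed in the theorem differs from the one used in its proof and is insufficient in general. We prove the original bound under the hypothesis that its proof uses, give a corrected bound under the printed hypothesis, and check that our result covers the original application to attention.

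## 1 Introduction

This paper concerns the error incurred when a dataset is thinned to a small subset. Carrell et al. (2025, Thm. 1) bound this error in three ways: through the spectrum of a kernel matrix, through the number of query points, and through the rank of those points. These bounds support their guarantees for attention approximation, gradient reordering, and two-sample testing. Their proof uses seven lemmas, one of which imports a chaining theorem. We replace it with a Gaussian integral, a Chernoff bound, and two short lemmas proved from scratch.

Sec. 2 recalls the setting. Sec. 3 states our theorem, describes its proof, and derives the original bounds, one of which is false as printed and needs a corrected hypothesis. Sec. 4 verifies that hypothesis for attention. Earlier work is discussed next to the results it bears on, and App. A contains the entire proof of the theorem.

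**Notation.** We write $[n]\triangleq\{1,\dots,n\}$ and $a\vee b\triangleq\max(a,b)$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and $\mathbb B^\rho(R)$ is the closed ball of radius $R$ about the origin of $\mathbb R^\rho$ (a single point when $\rho=0$). For an event $\mathcal E$, we set $\mathbb E_{\mathcal E}[X]\triangleq\mathbb E[X\mathbf 1_{\mathcal E}]$ and $\mathbb P_{\mathcal E}(A)\triangleq\mathbb P(A\cap\mathcal E)$.

## 2 Sub-Gaussian Thinning

The definitions in this section are those of Carrell et al. (2025). Fix a universe $\mathcal X=\{x_1,\dots,x_n\}$, an input set $\mathcal X_{\rm in}\subseteq\mathcal X$ of size $n_{\rm in}$, and a symmetric positive semidefinite matrix $K\in\mathbb R^{n\times n}$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $\lambda_{n+1}\triangleq0$.

**Definition 1 (Thinning algorithm).** A thinning algorithm selects a possibly random set $\mathcal X_{\rm out}\subseteq\mathcal X_{\rm in}$ of size $n_{\rm out}$. We let $p_{\rm in},p_{\rm out}\in\mathbb R^n$ be the uniform probability vectors on these two sets and write $w\triangleq p_{\rm in}-p_{\rm out}$.

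The vector $w$ vanishes outside $\operatorname{supp}(p_{\rm in})$ and satisfies $\|w\|_1\le2$ and $\|w\|^2=\frac1{n_{\rm out}}-\frac1{n_{\rm in}}$.

**Definition 2 (Quality measures).** The maximum mean discrepancy (MMD) and the kernel max seminorm (KMS) over a nonempty query set $\mathcal I\subseteq[n]$ are
$$\mathrm{MMD}_K\triangleq\sqrt{w^\top Kw}\qquad\text{and}\qquad\|Kw\|_{\mathcal I}\triangleq\max_{i\in\mathcal I}|(Kw)_i|.$$

**Definition 3 (Sub-Gaussian thinning).** For $\nu>0$ and $\delta\in[0,1)$, a thinning algorithm is $(K,\nu,\delta)$-sub-Gaussian if some event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta/2$ satisfies
$$\mathbb E_{\mathcal E}[\exp(u^\top Kw)]\le\exp\big(\tfrac{\nu^2}2u^\top Ku\big)\quad\text{for all }u\in\mathbb R^n.$$

## 3 Low-rank Thinning by Induction

Let $D\triangleq\max_{i\in\mathcal I}\sqrt{K_{ii}}$. We assume $D>0$, since the KMS is otherwise zero. When $\mathcal X\subset\mathbb R^d$ and $L>0$, we say that $K$ is *$L$-Lipschitz against* $\mathcal J\subseteq[n]$ if
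$$|K_{il}-K_{jl}|\le L\|x_i-x_j\|\quad\text{for all }i,j\in\mathcal I\text{ and }l\in\mathcal J,$$
and we define
$$\rho\triangleq\operatorname{rank}\big([x_i]_{i\in\mathcal I}\big),\qquad R\triangleq\max_{i\in\mathcal I}\|x_i\|,\qquad\kappa\triangleq1\vee\frac{RL}{D^2}.$$
The following theorem is proved in App. A.

**Theorem 1 (Low-rank sub-Gaussian thinning).** *Fix $\delta'\in(0,1)$ and an integer $0\le r\le n$. A $(K,\nu,\delta)$-sub-Gaussian thinning algorithm satisfies each bound below with probability at least $1-\delta/2-\delta'$:*
$$\mathrm{MMD}_K^2\le\tfrac83\nu^2\log\big(\tfrac{2^r}{\delta'}\big)+\lambda_{r+1}\big(\tfrac1{n_{\rm out}}-\tfrac1{n_{\rm in}}\big),\tag{1}$$
$$\|Kw\|_{\mathcal I}\le\nu D\sqrt{2\log\big(\tfrac{2|\mathcal I|}{\delta'}\big)}.\tag{2}$$
*If $K$ is $L$-Lipschitz against $\mathcal I$, then*
$$\|Kw\|_{\mathcal I}\le2\nu D\sqrt{2\log\big(\tfrac4{\delta'}\big)+2\rho\log(1+36\kappa)}.\tag{3}$$
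*If $K$ is $L$-Lipschitz against $\operatorname{supp}(p_{\rm in})$, then*
$$\|Kw\|_{\mathcal I}\le\nu D\Big(1+\sqrt{2\log\big(\tfrac2{\delta'}\big)+2\rho\log\big(1+\tfrac{4RL}{\nu D}\big)}\Big).\tag{4}$$

The difficult bound is (3), whose logarithms involve neither $|\mathcal I|$ nor $\nu$. Measure errors in units of $\nu D$, and let $N=(1+36\kappa)^\rho$. The claim is that some query has error above $2t$ with probability at most $q=4Ne^{-t^2/2}$.

A randomly placed small ball contains the worst query with probability $1/N$, so it suffices to treat one small ball. Choose any query in that ball as an anchor. Either the anchor has error above $t$, or another query's error differs from the anchor's by more than $t$. Magnified by three, these differences satisfy the original hypotheses, and there are fewer of them. Induction then bounds the total probability by $q/2+q^2/4$, which is at most $q$ whenever $q<1$.

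### 3.1 Recovering the original guarantees

Carrell et al. (2025, Thm. 1) state three bounds. The first is (1) with leading term $\nu^2[e^2r+e\log(1/\delta')]$. It follows from (1) because $\frac83<e$ and $\frac83\log2<e^2$. The second is exactly (2). The third reads
$$\|Kw\|_{\mathcal I}\le\nu D\Big[\big(1+\tfrac{32}{\sqrt3}\big)\sqrt{2\log(4/\delta')}+32\sqrt{\tfrac23\rho\log(3e^2\kappa)}\Big].\tag{5}$$

Their statement of (5) assumes that $K$ is Lipschitz against $\operatorname{supp}(p_{\rm in})$. Their proof (of Lem. C.4 there) applies the Lipschitz inequality to $K_{ii}-K_{ji}$ for $i,j\in\mathcal I$, so it uses Lipschitzness against $\mathcal I$. The next result, proved in App. B, addresses both readings.

**Corollary 1 (Original Lipschitz bound).** *In the setting of Thm. 1, the bound (5) holds with probability at least $1-\delta/2-\delta'$ in each of these cases:*

*(a) $K$ is $L$-Lipschitz against $\mathcal I$.*

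*(b) $K$ is $L$-Lipschitz against $\operatorname{supp}(p_{\rm in})$, and either $\mathcal I\subseteq\operatorname{supp}(p_{\rm in})$ or $\nu\ge10^{-450}D$.*

The printed statement is therefore true at every practical value of $\nu/D$. Some restriction in (b) is nevertheless necessary, as we show in App. C.

**Proposition 1 (The printed hypothesis is insufficient).** *For each integer $M\ge2$, there are $\mathcal X_{\rm in}\subset\mathcal X\subset\mathbb R$, a query set $\mathcal I$, a matrix $K$ with unit diagonal, and a $(K,\nu,0)$-sub-Gaussian thinning algorithm with $\nu=1/(\sqrt2M^3)$ such that $\rho=R=1$, $K$ is $1$-Lipschitz against $\operatorname{supp}(p_{\rm in})$, and*
$$\mathbb P\big(\|Kw\|_{\mathcal I}>\nu\sqrt{\log M}\big)\to1\quad\text{as }M\to\infty.$$

On these instances, for fixed $\delta'$, the right side of (5) is a constant multiple of $\nu$, so (5) fails for large $M$. The bound (4) gives the correct order $\nu\sqrt{\log M}$.

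### 3.2 Comparison with earlier proofs

We claim no new idea for (1) or (2). The spectral split in (1) and the union bound in (2) come from Carrell et al. (2025). In place of their cover of the $r$-dimensional ball, we use the Gaussian averaging argument of Hsu, Kakade, and Zhang (2012).

The main simplification is in (3). The shortest earlier route we know is the one Carrell et al. take: estimate covering numbers at every scale, invoke a tail form of Dudley's chaining inequality (Dudley, 1967; Dirksen, 2015; Wainwright, 2019, Thm. 5.36), and evaluate the entropy integral. Lems. A.1 and A.2 replace all three steps, including the proof of the chaining inequality. They also reduce the coefficient of $\sqrt{2\log(4/\delta')}$ from about $19.5$ to $2$.

Both lemmas have precedents. Lem. A.1 is a probabilistic form of the usual volume argument for covering a ball. Induction on the number of terms, with the threshold split between an anchor and a remainder, is a classical way to bound maxima of dependent partial sums (Móricz, Serfling, and Stout, 1982; Kevei and Mason, 2011). Lem. A.2 adapts that idea to arbitrary finite subsets of a Euclidean ball, with a random ball in place of a split interval. Unrolled, the induction visits geometrically shrinking scales, as chaining does. The saving is that the target inequality serves as its own induction hypothesis, so only one scale is examined and no series is summed.

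## 4 Approximating Attention

Carrell et al. (2025, Thm. 2) apply (5) to attention, where the queries need not be input points. They use the kernel
$$k_{\rm att}\big((q,v),(q',v')\big)\triangleq\exp(\langle q,q'\rangle)\langle v,v'\rangle\quad\text{on }\mathbb R^d\times\mathbb R^{d+1}.$$
The query points are all pairs $(q_i,e_j)$, where $q_i$ is a rescaled attention query and $j\in[d+1]$. App. D shows that this kernel is Lipschitz against the query set, which gives the following guarantee.

**Corollary 2 (KMS of the attention kernel).** *Let $K$ be generated by $k_{\rm att}$, let $\mathcal I$ index the points $(q_i,e_j)$, and set $B\triangleq\max_i\|q_i\|^2$. With probability at least $1-\delta/2-\delta'$, a $(K,\nu,\delta)$-sub-Gaussian thinning algorithm satisfies*
$$\|Kw\|_{\mathcal I}\le2\nu e^{B/2}\sqrt{2\log(4/\delta')+2(2d+1)\log\big(37(B+1)\big)}.$$

Thus Prop. 1 does not affect the feature of (5) that the attention analysis relies on: the factor multiplying $\nu$ depends on neither $\nu$ nor the number of queries.

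## Impact Statement

This is a theoretical contribution. It makes a guarantee for data compression easier to verify, sharpens its constants, and corrects one of its hypotheses.

## References

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. In *International Conference on Machine Learning*, 2025. arXiv:2502.12063.

Dirksen, S. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20, 2015. arXiv:1309.3522.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition, 1971.

Hsu, D., Kakade, S. M., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012. arXiv:1110.2842.

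Kevei, P. and Mason, D. M. A note on a maximal Bernstein inequality. *Bernoulli*, 17(3):1054–1062, 2011.

Móricz, F. A., Serfling, R. J., and Stout, W. F. Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. *Annals of Probability*, 10(4):1032–1040, 1982.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## A Proof of Thm. 1: Low-rank sub-Gaussian thinning

Since $\mathbb P(\mathcal E^c)\le\delta/2$, it suffices to show that each bound fails with $\mathbb P_{\mathcal E}$-probability at most $\delta'$.

Let $z\triangleq K^{1/2}w/\nu$. Taking $u=(K^{1/2})^+v/\nu$ in Def. 3, where $^+$ denotes the pseudoinverse, gives
$$\mathbb E_{\mathcal E}\,e^{\langle v,z\rangle}\le e^{\|v\|^2/2}\quad\text{for all }v\in\mathbb R^n.\tag{6}$$
Markov's inequality with $v=\pm ta$ then gives
$$\mathbb P_{\mathcal E}(|\langle a,z\rangle|>t)\le2e^{-t^2/2}\quad\text{for all }\|a\|\le1\text{ and }t>0.\tag{7}$$

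### A.1 Proof of MMD bound (1)

Let $\Pi$ be the orthogonal projection onto the span of the top $r$ eigenvectors of $K$. Then
$$w^\top Kw=\nu^2\|\Pi z\|^2+\|(I-\Pi)K^{1/2}w\|^2\le\nu^2\|\Pi z\|^2+\lambda_{r+1}\big(\tfrac1{n_{\rm out}}-\tfrac1{n_{\rm in}}\big).$$
Averaging both sides of (6) over $v\sim\mathcal N(0,\frac34\Pi)$ yields
$$\mathbb E_{\mathcal E}\,e^{\frac38\|\Pi z\|^2}\le(1-\tfrac34)^{-r/2}=2^r.$$
By Markov's inequality, $\mathbb P_{\mathcal E}\big(\|\Pi z\|^2>\frac83\log(2^r/\delta')\big)\le\delta'$. ∎

### A.2 Proof of kernel max seminorm bound (2)

For $i\in\mathcal I$, the vector $a_i\triangleq K^{1/2}e_i/D$ satisfies
$$\|a_i\|\le1\qquad\text{and}\qquad(Kw)_i=\nu D\langle a_i,z\rangle.\tag{8}$$
Apply (7) with $t=\sqrt{2\log(2|\mathcal I|/\delta')}$ and sum over $i\in\mathcal I$. ∎

### A.3 Proof of Lipschitz bounds (3) and (4)

The first lemma reduces a union of events to a union over one small cluster.

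**Lemma A.1 (Localization).** *Let $(A_i)_{i\in S}$ be finitely many events with locations $y_i\in\mathbb B^\rho(b)$, and let $\varepsilon,p>0$. Suppose that $\mathbb P_{\mathcal E}(\bigcup_{i\in T}A_i)\le p$ for every nonempty $T\subseteq S$ whose locations have diameter at most $\varepsilon$. Then*
$$\mathbb P_{\mathcal E}\Big(\bigcup_{i\in S}A_i\Big)\le(1+2b/\varepsilon)^\rho\,p.$$

*Proof.* Draw $y$ uniformly from $\mathbb B^\rho(b+\varepsilon/2)$, independently of everything else, and let $T\triangleq\{i:\|y_i-y\|\le\varepsilon/2\}$. The locations in $T$ have diameter at most $\varepsilon$. By comparing volumes, each fixed $i$ lies in $T$ with probability $(1+2b/\varepsilon)^{-\rho}$. Hence
$$(1+2b/\varepsilon)^{-\rho}\,\mathbb P_{\mathcal E}\Big(\bigcup_{i\in S}A_i\Big)\le\mathbb P_{\mathcal E}\Big(\bigcup_{i\in T}A_i\Big)\le p.$$
The first inequality follows by conditioning on which events occur, and the second by conditioning on $y$. ∎

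The second lemma is the induction. Call a finite family of pairs $(a_i,y_i)_{i\in S}$ in $\mathbb R^n\times\mathbb R^\rho$ *admissible* if
$$\|a_i\|\le1,\qquad\|y_i\|\le\kappa,\qquad\|a_i-a_j\|^2\le2\|y_i-y_j\|\qquad\text{for all }i,j\in S.$$

**Lemma A.2 (Maximal inequality).** *Let $N\triangleq(1+36\kappa)^\rho$. For every admissible family and every $t>0$,*
$$\mathbb P_{\mathcal E}\big(|\langle a_i,z\rangle|>2t\text{ for some }i\in S\big)\le q\triangleq4Ne^{-t^2/2}.$$

*Proof.* We induct on $|S|$, for all admissible families and all $t$ at once. The claim is trivial if $S$ is empty or $q\ge1$, so assume otherwise.

Let $T\subseteq S$ be nonempty with locations $(y_i)_{i\in T}$ of diameter at most $\frac1{18}$, and fix $c\in T$. Consider the family
$$\big(3(a_i-a_c),\ 9(y_i-y_c)\big)_{i\in T\setminus\{c\}}.$$
It has fewer than $|S|$ members. It is also admissible: we have $\|3(a_i-a_c)\|^2\le18\|y_i-y_c\|\le1$ and $\|9(y_i-y_c)\|\le\frac12\le\kappa$, and both sides of the third condition are multiplied by $9$.

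If $|\langle a_i,z\rangle|>2t$ for some $i\in T$, then either $|\langle a_c,z\rangle|>t$, or $i\ne c$ and $|\langle3(a_i-a_c),z\rangle|>3t$. By (7) and the induction hypothesis at $3t/2$,
$$\mathbb P_{\mathcal E}\big(|\langle a_i,z\rangle|>2t\text{ for some }i\in T\big)\le2e^{-t^2/2}+4Ne^{-9t^2/8}\le\frac q{2N}+\frac{q^2}{4N}\le\frac qN.$$
Lem. A.1 with $b=\kappa$ and $\varepsilon=\frac1{18}$ completes the induction. ∎

In the remaining two steps, identify the span of $(x_i)_{i\in\mathcal I}$ isometrically with $\mathbb R^\rho$ and take $a_i$ from (8).

**Proof of (3).** Set $y_i\triangleq Lx_i/D^2$, so that $\|y_i\|\le\kappa$. Since $K$ is $L$-Lipschitz against $\mathcal I$,
$$\|a_i-a_j\|^2=\frac{(K_{ii}-K_{ji})+(K_{jj}-K_{ij})}{D^2}\le2\|y_i-y_j\|.$$
Thus $(a_i,y_i)_{i\in\mathcal I}$ is admissible. Lem. A.2 with $t=\sqrt{2\log(4N/\delta')}$ and (8) give (3). ∎

**Proof of (4).** Let $\varepsilon\triangleq\nu D/(2L)$ and $A_i\triangleq\{|(Kw)_i|>\nu D(1+t)\}$. Suppose that $c\in T\subseteq\mathcal I$ and that $(x_i)_{i\in T}$ has diameter at most $\varepsilon$. Since $K$ is $L$-Lipschitz against $\operatorname{supp}(p_{\rm in})$,
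$$|(Kw)_i-(Kw)_c|\le L\varepsilon\|w\|_1\le\nu D\quad\text{for all }i\in T.$$
Hence $\bigcup_{i\in T}A_i\subseteq\{|\langle a_c,z\rangle|>t\}$. By (7) and Lem. A.1 with locations $x_i$,
$$\mathbb P_{\mathcal E}\Big(\bigcup_{i\in\mathcal I}A_i\Big)\le2\Big(1+\frac{4RL}{\nu D}\Big)^\rho e^{-t^2/2}.$$
Choosing $t$ to make the right side equal to $\delta'$ gives (4). ∎

## B Proof of Cor. 1: Original Lipschitz bound

For (a), use $1+36\kappa\le(3e^2\kappa)^2$ and the subadditivity of the square root. The right side of (3) is then at most
$$\nu D\Big[2\sqrt{2\log(4/\delta')}+4\sqrt{\rho\log(3e^2\kappa)}\Big],$$
which is at most the right side of (5).

For (b), the case $\mathcal I\subseteq\operatorname{supp}(p_{\rm in})$ reduces to (a). If instead $\nu\ge10^{-450}D$, then $3e^2>22$ and $22^{341}>10^{457}$ give
$$1+\frac{4RL}{\nu D}\le5\cdot10^{450}\kappa\le(3e^2\kappa)^{341}.$$
The right side of (4) is therefore at most
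$$\nu D\Big[1+\sqrt{2\log(2/\delta')}+\sqrt{682\,\rho\log(3e^2\kappa)}\Big].$$
This implies (5), since $1\le\sqrt{2\log(4/\delta')}$ and $682\le\frac23\cdot32^2$. ∎

## C Proof of Prop. 1: The printed hypothesis is insufficient

**Construction.** Let $m\triangleq M^3$, and split $[m]$ into blocks $J_1,\dots,J_M$ of size $M^2$. The vectors $g_k\triangleq(e_{2k-1}-e_{2k})/\sqrt2$ for $k\in[m]$ are orthonormal in $\mathbb R^{2m}$. Let $K$ be the Gram matrix of the following unit vectors $\phi_1,\dots,\phi_{2m+M}$:

- For $l\in[2m]$, the input point $x_l\triangleq l+1$ has $\phi_l\triangleq e_l$.
- For $i\in[M]$, the query point $x_{2m+i}\triangleq i/M$ has $\phi_{2m+i}\triangleq\frac1M\sum_{k\in J_i}g_k$.

Then $\rho=R=D=1$. Each input vector has a nonzero inner product with exactly one query vector, and that inner product has magnitude $1/(\sqrt2M)$. Distinct query points are at least $1/M$ apart, so $K$ is $1$-Lipschitz against $\operatorname{supp}(p_{\rm in})$.

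**Sub-Gaussianity.** The algorithm keeps one point from each pair $(x_{2k-1},x_{2k})$ using independent fair coins. With $\nu=1/(\sqrt2m)$, this gives $\sum_lw_l\phi_l=\nu\sum_k\sigma_kg_k$ for independent uniform signs $\sigma_k$. For any $u$, set $v\triangleq\sum_lu_l\phi_l$. The inequality $\cosh s\le e^{s^2/2}$ and Bessel's inequality give
$$\mathbb E\,e^{u^\top Kw}=\prod_{k=1}^m\cosh(\nu\langle v,g_k\rangle)\le e^{\nu^2\|v\|^2/2}=e^{\nu^2u^\top Ku/2}.$$

**Lower bound.** We have $(Kw)_{2m+i}=\nu S_i$, where the variables $S_i\triangleq\frac1M\sum_{k\in J_i}\sigma_k$ are independent and identically distributed. For a normalized sum of $M^2$ independent signs, the Berry–Esseen theorem (Feller, 1971, Sec. XVI.5) states that
$$\sup_t|\mathbb P(S_1>t)-\mathbb P(G>t)|\le3/M,$$
where $G$ is standard normal. For $t>0$ we also have $\mathbb P(G>t)\ge\frac{t}{\sqrt{2\pi}(1+t^2)}e^{-t^2/2}$. At $t=\sqrt{\log M}$, these two bounds imply $M\,\mathbb P(S_1>t)\to\infty$. Therefore
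$$\mathbb P\big(\|Kw\|_{\mathcal I}\le\nu t\big)\le\big(1-\mathbb P(S_1>t)\big)^M\to0.\qquad∎$$

## D Proof of Cor. 2: KMS of the attention kernel

Here $D^2=e^B$, $R=\sqrt{B+1}$, and $\rho\le2d+1$. Consider two query points $(q,e_j)$ and $(q',e_k)$ and their kernel values against any third query point.

If $j=k$, the mean value theorem bounds the difference of these values by $e^B\sqrt B\,\|q-q'\|$. If $j\ne k$, one value is zero and the other lies in $[0,e^B]$, while the two points are at least $\sqrt2$ apart.

Hence $K$ is $L$-Lipschitz against $\mathcal I$ with $L=e^B\sqrt{B+1}$. This gives $\kappa=B+1$, and (3) yields the claim. ∎
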